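\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\size}{\mathrm{size}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\vt}{\mathtt{t}}
\newcommand{\vb}{\mathtt{b}}
\newcommand{\vn}{\mathtt{n}}
\newcommand{\vf}{\mathtt{f}}

\title{A Mal'tsev Dichotomy for Circuits and Queries\\ over Finite Lattice-Valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional completeness theorems describe the truth functions that a set of many-valued connectors can express. They do not say whether a tractable function has a short definition, or whether the ground formulas obtained on different domains can be replaced by one query. We settle both questions for every logic with finitely many truth values and finitely many connectors that include the operations of a bounded lattice.

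We prove that the following are equivalent for such a logic: $(i)$ it expresses a Mal'tsev connector, that is, one with $m(x,y,y)=m(y,y,x)=x$; $(ii)$ every expressible function has a circuit over the connectors that is only polynomially larger than its smallest Boolean circuit; $(iii)$ on finite databases, every closed first-order query that is expressible domain by domain is defined by one sentence over the connectors; $(iv)$ on ordered finite databases, every closed polynomial-time query that is expressible domain by domain is defined by one recursive program. When $(i)$ fails, the gap in $(ii)$ is exponential. The equivalence of $(i)$ and $(ii)$ extends to all finite logics with a near-unanimity connector. If infinite databases are admitted, the analogue of $(iii)$ holds with or without $(i)$.
\end{abstract}

\section{Introduction}
Laurent and Spyratos \cite{LS} base a deductive database language on the four truth values of Belnap \cite{Belnap}: $\vt$ (true), $\vb$ (inconsistent), $\vn$ (unknown) and $\vf$ (false). They exhibit a functionally complete set of connectors, by a construction that enumerates all $4^n$ rows of a truth table. Their rule bodies use the smaller set $\neg,\wedge,\vee,\oplus,\otimes$, and they propose to enlarge it.

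This raises a question for any many-valued query language: when are there enough connectors? Full functional completeness is often unwanted, because it destroys guarantees such as `consistent data have consistent answers'. A more useful requirement is that the connectors can express {\em efficiently and uniformly} whatever they can express at all. The following example shows that this is not automatic.

\medskip\noindent{\bf Running Example.}
In the spirit of the example in \cite{LS}, suppose that $m$ bags must be placed in $m$ silos, one per silo. Sensors assign a four-valued status to each fact $Fit(x,y)$, which says that bag $x$ may go to silo $y$. We want the value of
\[
Storable=\bigvee_{\pi}\ \bigwedge_{x} Fit(x,\pi(x)),
\]
where $\pi$ ranges over all permutations. Two perfect matching tests determine this value: one among the facts valued $\vt$ or $\vb$, and one among those valued $\vt$ or $\vn$. So the query is both tractable and expressible with $\wedge$ and $\vee$. Compare two sets of connectors.
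\begin{enumerate}
\item Over $\neg,\wedge,\vee,\oplus,\otimes,\vt,\vf$, every circuit for $Storable$ has size at least $2^{m^{1/3-o(1)}}$. Indeed, these connectors are monotone in the knowledge ordering, so restricting the facts to $\{\vt,\vn\}$ gives a monotone circuit for perfect matching, to which \cite{CGRSS} applies.
\item Over $\neg,\wedge,\vee,\to,\vt,\vf$, where $\to$ is the FDE implication of \cite{LS}, our results give circuits of polynomial size. This set is not functionally complete either. It has no constants $\vb$ and $\vn$, so these answers have to be obtained from the data.\hfill$\Box$
\end{enumerate}

We show that a single pair of identities accounts for this difference, and for its analogues in all finite logics based on a lattice. A {\em Mal'tsev connector} is a ternary operation with $m(x,y,y)=m(y,y,x)=x$. Our results, none of which needs a complexity assumption, are these.
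\begin{enumerate}
\item Consider a finite logic with a near-unanimity connector, for instance one with lattice operations. If it expresses a Mal'tsev connector, then its circuits simulate Boolean circuits, for all expressible functions, with polynomial overhead. If not, some expressible polynomial-time functions need circuits of exponential size (Theorem~\ref{th:circuits}).
\item For finite logics with bounded lattice operations, the same condition decides whether the analogue of Lyndon's preservation theorem holds on finite databases. It also decides whether recursive programs capture the expressible polynomial-time queries on ordered databases (Theorem~\ref{th:queries}).
\item For the same logics, the preservation theorem always holds when infinite databases are admitted (Theorem~\ref{th:infinite}).
\item We determine which connectors of \cite{LS}, when added to $\neg,\wedge,\vee,\vt,\vf$, give a Mal'tsev connector (Proposition~\ref{prop:four}).
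\end{enumerate}
For the two-element lattice, the negative statements are the known gap between monotone and general circuits \cite{Raz85,Tardos} and the known failure of Lyndon's theorem in the finite \cite{AG,Kuperberg}. We use these results, and find exactly how far they extend among finite lattice-valued logics.

Section~\ref{sec:background} fixes notation and lists the results we rely on. Section~\ref{sec:circuits} treats circuits and Section~\ref{sec:db} treats databases. Earlier work is discussed in Section~\ref{sec:related}, and open cases in Section~\ref{sec:conclusion}.

\section{Background: Finite-Valued Logics}\label{sec:background}
\subsection{Basic Notions}
A {\em logic} $L$ consists of a finite set $A$ of at least two truth values and a finite set of operations on $A$, called connectors. Constants are connectors of arity $0$. A function $f:A^n\to A$ is {\em expressible} if it is the truth table of a formula. We say that $L$ {\em has} a connector of some kind if such an operation is expressible. We write $[n]$ for $\{1,\ldots,n\}$. Constants hidden in $O(\cdot)$ may depend on $L$.

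An {\em $L$-circuit} is a non-recursive ground program: each gate applies one connector to inputs or earlier gates. Its size is the number of inputs and gates. For expressible $f$, $\size_L(f)$ is the least size of an $L$-circuit that computes $f$ on all of $A^n$.

We write $\size_2(f)$ for the least size of a Boolean circuit for $f$, where a value $x$ is coded by the {\em indicators} $[x=e]$, $e\in A$. Boolean circuits simulate those of any fixed logic with a constant overhead. Thus $\size_2(f)$ bounds what can be gained by adding finitely many connectors or truth values. A Boolean circuit is {\em monotone} if it uses only AND, OR and constants.

\begin{definition}\label{def:connectors}
\begin{enumerate}
\item $L$ is a {\em lattice logic} if its connectors include the meet $\wedge$, join $\vee$, bottom $0$ and top $1$ of a lattice ordering $\le$ of $A$.
\item A {\em near-unanimity} connector has arity at least $3$, and returns $x$ whenever at most one argument differs from $x$. A ternary one is a {\em majority} connector.
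\item Let $k\ge2$ and $\alpha,\beta\in A$. For $j\in[k]$, let $\rho_j(\alpha,\beta)$ be the tuple $(w_0,\ldots,w_k)$ with $w_j=\beta$, with $w_0=\beta$ if $j\le 2$, and with $\alpha$ elsewhere. A {\em $k$-edge} connector \cite{BIMMVW} maps $\rho_j(\alpha,\beta)$ to $\alpha$ for all $j,\alpha,\beta$.
\end{enumerate}
\end{definition}
A lattice logic has the majority connector $(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$. A $k$-ary near-unanimity connector becomes a $k$-edge connector when a dummy first argument is added. A $2$-edge connector is a Mal'tsev connector with its first two arguments exchanged. Whether $L$ has a Mal'tsev connector is decidable, by generating its finitely many expressible ternary operations.

An {\em invariant} is a relation closed under the connectors, applied coordinatewise. Expressible functions preserve all invariants. A pair $(u,v)$ lies in the invariant generated by $(p_1,q_1),\ldots,(p_r,q_r)$ if and only if some formula $\tau$ satisfies $\tau(\bar p)=u$ and $\tau(\bar q)=v$.

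\subsection{Known Results}
A surjection $\pi:[M]\to[m]$ is {\em rigid} if the first occurrences of $1,\ldots,m$ in $\pi(1),\ldots,\pi(M)$ come in this order. Rigid surjections are closed under composition. We use the following results.
\begin{description}
\item[(K1)] A logic with a near-unanimity connector and a Mal'tsev connector has a majority connector \cite{Mitschke,Pixley}.
\item[(K2)] In a logic with a majority connector, a function is expressible if and only if it preserves all binary invariants \cite{BP}.
\item[(K3)] A logic with a $(k+1)$-edge connector has a {\em parallelogram} connector $P$ of arity $3+(k+1)$ such that
\[
P(x,x,y;\,z,y,\ldots,y)=y,\qquad P(y,x,x;\,y,\ldots,y,z,y,\ldots,y)=y,
\]
where in the second identity $z$ takes any position after the semicolon except the first \cite{KS}.
\item[(K4)] For all $r\le m$ and every finite set of colours there is $M$ with the following property. For every colouring of the rigid surjections $[M]\to[r]$, there is a rigid surjection $\pi:[M]\to[m]$ such that all maps $\lambda\circ\pi$, with $\lambda:[m]\to[r]$ a rigid surjection, have the same colour \cite{GR}.
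\item[(K5)] There are $\varepsilon>0$ and a polynomial-time monotone property of binary relations on $[m]$ whose monotone circuits have size at least $2^{m^\varepsilon}$ for all large $m$ \cite{Tardos}.
\item[(K6)] Some first-order property of finite directed graphs is closed under adding edges, but is not defined on finite graphs by any sentence in which the edge predicate occurs only positively \cite{Kuperberg}.
\item[(K7)] If a relational first-order sentence entails another, there is an interpolant in which every predicate other than equality occurs only with signs that it has in both sentences \cite{Lyndon}.
\item[(K8)] On finite structures with successor, minimum and maximum, every polynomial-time property is defined by a Datalog program in which negation is applied only to input predicates \cite{Papa,AHV}.
\end{description}

\section{The Cost of Functional Completeness}\label{sec:circuits}
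This section proves the following dichotomy.
\begin{theorem}\label{th:circuits}
Let $L$ be a logic with a near-unanimity connector.
\begin{enumerate}
\item If $L$ has a Mal'tsev connector, then $\size_L(f)=O(n^c\,\size_2(f))$ for every expressible $f:A^n\to A$, where $c=|A|^2+2|A|$.
\item Otherwise, there is a polynomial-time computable sequence of expressible functions $f_m$, with $m^2+O(1)$ arguments, such that $\size_L(f_m)=\Omega(2^{m^\varepsilon})$, where $\varepsilon$ is as in (K5).
\end{enumerate}
The conclusion of item 2 holds for every logic that has an edge connector and no Mal'tsev connector.
\end{theorem}

\subsection{Logics with a Mal'tsev Connector}
Suppose that $f$ preserves $R$ and that $(f(x),f(y))\notin R$. Then $(x_i,y_i)\notin R$ for some position $i$. The next definition measures how hard it is to locate such a position.

\begin{definition}\label{def:separator}
Let $R\subseteq A^2$ be an invariant. An {\em $R$-test} is a pair $(I,J)$ of subsets of $A$ with $(I\times J)\cap R=\emptyset$. On a value $e$, its {\em left reading} is the statement $e\in I$, and its {\em right reading} is the statement $e\notin J$.

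Let $f:A^n\to A$ and $(u,v)\notin R$. A {\em separator} for $(f,u,v,R)$ is a monotone Boolean circuit, with a variable $\langle i,I,J\rangle$ for each position $i$ and each $R$-test, such that:
\begin{itemize}
\item if $f(x)=u$, it accepts when each variable is given its left reading on $x_i$;
\item if $f(y)=v$, it rejects when each variable is given its right reading on $y_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:separator}
If $L$ has a Mal'tsev connector, $f$ preserves the invariant $R$ and $(u,v)\notin R$, then $(f,u,v,R)$ has a separator of size $O(\size_2(f))$.
\end{lemma}
\begin{proof}
Applying the Mal'tsev connector to three pairs shows that
\begin{equation}\label{eq:rect}
(p,q'),\ (p',q'),\ (p',q)\in R\quad\Longrightarrow\quad(p,q)\in R.
\end{equation}
Hence $R$ is a union of nonempty blocks $I_j\times J_j$, where the $I_j$ are pairwise disjoint and so are the $J_j$. Let $I^*=\bigcup I_j$ and $J^*=\bigcup J_j$. Choose $e_j\in J_j$, and define $\phi:I^*\to A$ and $\psi:J^*\to A$ by sending $I_j$, respectively $J_j$, to $e_j$. We apply these maps to tuples coordinatewise.

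If $x\in(I^*)^n$ and $f(x)=u$, then $(u,f(\phi x))\in R$, because $f$ preserves $R$. If $y\in(J^*)^n$ and $f(y)=v$, then $(u,f(\psi y))\notin R$. To see this, choose $x'$ with $x'_i\in I_j$ whenever $y_i\in J_j$. Both $(f(x'),f(\psi y))$ and $(f(x'),v)$ are in $R$. So $(u,f(\psi y))\in R$ would give $(u,v)\in R$ by (\ref{eq:rect}).

Take a Boolean circuit that decides, for $z\in A^n$, whether $(u,f(z))\in R$. Push negations to the inputs, and replace each negated indicator by the disjunction of the other indicators of the same position. Then replace $[z_i=e_j]$ by $\langle i,I_j,J^*\setminus J_j\rangle$, and all remaining indicators by false. Call the resulting monotone circuit $C$. Under the left reading of $x\in(I^*)^n$ it decides the condition for $z=\phi x$. Under the right reading of $y\in(J^*)^n$ it decides it for $z=\psi y$. We claim that
\begin{equation}\label{eq:sep}
\bigvee_i\langle i,A\setminus I^*,A\rangle\ \vee\ \Bigl(\,\bigwedge_i\langle i,A,A\setminus J^*\rangle\ \wedge\ C\Bigr)
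\end{equation}
is a separator. Its left reading says that $x\notin(I^*)^n$ or $C$ accepts, which is true when $f(x)=u$. Its right reading says that $y\in(J^*)^n$ and $C$ accepts, which is false when $f(y)=v$.
\end{proof}

We now turn separators into a circuit for $f$. The idea is to locate positions repeatedly, until the pairs of values found there generate the pair of outputs.

\begin{lemma}\label{lem:synthesis}
Let $L$ have a majority connector $\mu$, let $f:A^n\to A$ be expressible, and let $s\ge n$. Suppose that $(f,u,v,R)$ has a separator of size at most $s$ for every binary invariant $R$ and every $(u,v)\notin R$. Then $\size_L(f)=O(n^c s)$, where $c=|A|^2+2|A|$.
\end{lemma}
\begin{proof}
{\em One class.} Partition $A^n$ according to the value $f(x)$ and, for each $e\in A$, the first position of $x$ holding $e$, if any. There are $N=O(n^{|A|})$ classes.

Each class $X$ has a circuit $g_X$ with $O(1)$ gates that agrees with $f$ on $X$. Indeed, fix $x\in X$ and, in a formula for $f$, replace the $i$th variable by the variable at the first position holding $x_i$. The result has at most $|A|$ variables, and its value is $f(x)$ throughout $X$. Since there are only finitely many functions of at most $|A|$ variables, $O(1)$ gates suffice.

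\smallskip\noindent
{\em Two classes.} Fix classes $X$ and $Y$, on which $f$ has values $u$ and $v$. For $X'\subseteq X$ and $Y'\subseteq Y$, say that a circuit {\em serves} $(X',Y')$ if it agrees with $f$ on $X'\cup Y'$. If $g_1$ serves $(X_1,Y_1)$ and $g_2$ serves $(X_2,Y_2)$, then
\begin{align*}
\mathrm{OR}(g_1,g_2)&:=\mu(g_X,g_1,g_2)\quad\text{serves }(X_1\cup X_2,\ Y_1\cap Y_2),\\
\mathrm{AND}(g_1,g_2)&:=\mu(g_Y,g_1,g_2)\quad\text{serves }(X_1\cap X_2,\ Y_1\cup Y_2).
\end{align*}
We use $g_X$, which serves $(X,\emptyset)$, for true and for an empty AND. We use $g_Y$, which serves $(\emptyset,Y)$, for false and for an empty OR.

A {\em record} $\sigma$ is a list of triples $(i,p,q)\in[n]\times A^2$. Let $R_\sigma$ be the invariant generated by its pairs $(p,q)$. Let $X_\sigma$ consist of the $x\in X$ with $x_i=p$ for all listed triples, and $Y_\sigma$ of the $y\in Y$ with $y_i=q$ for all listed triples. By downward induction on $|R_\sigma|$ we build a circuit $C_\sigma$ serving $(X_\sigma,Y_\sigma)$.

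If $(u,v)\in R_\sigma$, we apply a formula witnessing this to the listed positions. Otherwise we take a separator for $(f,u,v,R_\sigma)$, interpret its gates as above, and replace each variable $\langle i,I,J\rangle$ by
\[
\mathop{\mathrm{OR}}_{p\in I}\ \mathop{\mathrm{AND}}_{q\in J}\ C_{\sigma,(i,p,q)}.
\]
The circuits occurring here are available, because $(p,q)\notin R_\sigma$. The replacement serves
\[
\bigl(\{x\in X_\sigma: x_i\in I\},\ \{y\in Y_\sigma: y_i\in J\}\bigr).
\]
By induction along the separator, the translation of each gate is correct on those $x\in X_\sigma$ for which the gate is true under the left reading, and on those $y\in Y_\sigma$ for which it is false under the right reading. So the output serves $(X_\sigma,Y_\sigma)$.

The empty record gives a circuit correct on $X\cup Y$. Every extension of a record enlarges $R_\sigma$, so only records of length at most $|A|^2$ are used. There are $O(n^{|A|^2})$ of them, and each contributes $O(s)$ gates.

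\smallskip\noindent
{\em All classes.} Number the classes $Z_1,\ldots,Z_N$, and let $G(0;j,l)$ be the circuit just built for $Z_j$ and $Z_l$. Define
\[
G(i;j,l)=\mu\bigl(G(i-1;j,l),\ G(i-1;i,j),\ G(i-1;i,l)\bigr).
\]
By induction, $G(i;j,l)$ is correct on $Z_1\cup\dots\cup Z_i\cup Z_j\cup Z_l$, since at least two of its three arguments are correct at each such input. Thus $G(N;1,1)$ computes $f$. Its size is $O(N^2n^{|A|^2}s+N^3)=O(n^cs)$.
\end{proof}

Item 1 of Theorem~\ref{th:circuits} follows from (K1) and Lemmas~\ref{lem:separator} and~\ref{lem:synthesis}.

\subsection{Logics without a Mal'tsev Connector}
Fix $k\ge2$ and a monotone Boolean function $h$ on the subsets of $[n]$. Call $W\subseteq[n]$ {\em winning} if $h(W)=1$, and {\em losing} otherwise. For $\alpha,\beta\in A$, write $\rho_j$ for $\rho_j(\alpha,\beta)$ and consider the following tuples of length $(k+1)+n$:
\begin{align*}
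x^W&=(\rho_1;\ \alpha\text{ on }W,\ \beta\text{ off }W),\\
y^W&=(\rho_2;\ \beta\text{ on }W,\ \alpha\text{ off }W),\\
z^j&=(\rho_j;\ \alpha,\ldots,\alpha)\qquad(3\le j\le k).
\end{align*}
A function $f$ {\em encodes} $h$ if, for all $\alpha$ and $\beta$, it has value $\alpha$ on $x^W$ for every winning $W$, on $y^W$ for every losing $W$, and on every $z^j$.

\begin{lemma}\label{lem:extraction}
If $L$ has no $k$-edge connector and an expressible function $f$ encodes $h$, then $h$ has a monotone circuit of size $O(\size_L(f))$.
\end{lemma}
\begin{proof}
To treat all choices of $\alpha$ and $\beta$ at once, we evaluate circuits coordinatewise in the finite set $B=A^{A^2}$, and let $\alpha,\beta\in B$ be the two projections. Let $R\subseteq B^k$ be the invariant generated by the columns of the matrix with rows $\rho_1,\ldots,\rho_k$. Its first three columns are
\begin{equation}\label{eq:columns}
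(\beta,\beta,\alpha,\ldots,\alpha),\qquad(\beta,\alpha,\alpha,\ldots,\alpha),\qquad(\alpha,\beta,\alpha,\ldots,\alpha).
\end{equation}
The absence of a $k$-edge connector means that $(\alpha,\ldots,\alpha)\notin R$.

Take a smallest $L$-circuit for $f$. For each input or gate $g$, let $t_g\in B^{k-2}$ list its values on $z^3,\ldots,z^k$. Call $(p,q)\in B^2$ {\em bad for $g$} if $(p,q,t_g)\notin R$. For each bad pair we build a monotone circuit $M_{g,p,q}$ such that, for all $W$,
\begin{equation}\label{eq:extract}
g(x^W)=p\ \Longrightarrow\ M_{g,p,q}(W)=1,\qquad g(y^W)=q\ \Longrightarrow\ M_{g,p,q}(W)=0.
\end{equation}
If $g(x^W)$ never equals $p$, we take false. Otherwise, if $g(y^W)$ never equals $q$, we take true. This covers the constants and the first $k+1$ inputs. For the input indexed by $i\in[n]$, the only bad pair left is $(\alpha,\alpha)$, by (\ref{eq:columns}). For it we take the variable $[i\in W]$.

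Now let $g=\omega(g_1,\ldots,g_r)$. If $\omega(\bar p)=p$ and $\omega(\bar q)=q$, then $(p_l,q_l)$ is bad for $g_l$ for some $l=l(\bar p,\bar q)$, since $R$ is closed under $\omega$. Put
\begin{equation}\label{eq:gate}
M_{g,p,q}=\bigvee_{\omega(\bar p)=p}\ \bigwedge_{\omega(\bar q)=q}M_{g_l,p_l,q_l}.
\end{equation}
The first implication in (\ref{eq:extract}) follows by taking for $\bar p$ the values of $g_1,\ldots,g_r$ on $x^W$. The second follows by taking for $\bar q$, in every disjunct, their values on $y^W$.

Each gate of the $L$-circuit gives rise to $O(1)$ Boolean gates. At the output gate $g$ we have $t_g=(\alpha,\ldots,\alpha)$, so $(\alpha,\alpha)$ is bad. By (\ref{eq:extract}), $M_{g,\alpha,\alpha}$ computes $h$.
\end{proof}

It remains to encode $h$ by an expressible function that is easy to compute on {\em all} inputs, including those that hold many different values. We use a formula of exponential size, built from operations that are insensitive to repetitions. For a tuple $z$, let $\first(z)$ be the list of its distinct values in order of first occurrence.

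\begin{lemma}\label{lem:folds}
Let $L$ have a $(k+1)$-edge connector, and let $j\in\{1,2\}$. There are expressible functions $F^j_m(w;z_1,\ldots,z_m)$, for $m\ge1$ and $w=(w_0,\ldots,w_k)$, such that for all $\alpha,\beta\in A$:
\begin{itemize}
\item[(a)] $F^j_m(\rho_l;\alpha,\ldots,\alpha)=\alpha$ for every $l\in[k]$;
\item[(b)] $F^j_m(\rho_j;z)=\alpha$ whenever some $z_i$ equals $\alpha$;
\item[(c)] $F^j_m(w;z)$ is determined by $w$ and $\first(z)$, through a finite table independent of $m$.
\end{itemize}
\end{lemma}
\begin{proof}
Exchanging $w_1$ and $w_2$ exchanges $\rho_1$ and $\rho_2$, so we may assume $j=2$. With $P$ from (K3), let
\[
z*z'=P(w_1,w_0,w_2;\ w_1,z,z',w_3,\ldots,w_k).
\]
For $w=\rho_1$, the first identity of (K3) gives $\alpha*\alpha=\alpha$. For $w=\rho_2$, the second gives $z*\alpha=\alpha*z=\alpha$ for all $z$. For $w=\rho_l$ with $l\ge3$, the second identity with $x=y=\alpha$ gives $\alpha*\alpha=\alpha$. Hence $K_M(w;z)=(\cdots(z_1*z_2)*\cdots)*z_M$ satisfies (a) and (b). So does $K_M(w;z_{\pi(1)},\ldots,z_{\pi(M)})$, for every surjection $\pi:[M]\to[m]$.

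Fix $m\ge|A|$. For $r\le|A|$, colour a rigid surjection $\kappa:[M]\to[r]$ by the function
\[
(w,e_1,\ldots,e_r)\ \longmapsto\ K_M(w;e_{\kappa(1)},\ldots,e_{\kappa(M)}).
\]
The number of colours is bounded independently of $M$. Apply (K4) once for each $r\le|A|$. Homogeneity obtained at one step survives composition with further rigid surjections. So for large $M$ there is one rigid $\pi:[M]\to[m]$ such that the colour of $\lambda\circ\pi$, for rigid $\lambda:[m]\to[r]$, depends only on $r$.

Every $z\in A^m$ has the form $z_i=e_{\lambda(i)}$, where $(e_1,\ldots,e_r)=\first(z)$ and $\lambda$ is rigid. Therefore $K_M(w;z_{\pi(1)},\ldots,z_{\pi(M)})$ is given by a table indexed by $w$ and $\first(z)$.

There are finitely many such tables, so one of them occurs for infinitely many $m$. We obtain all smaller arities by repeating the last argument. This preserves (a), (b) and $\first(z)$.
\end{proof}

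\begin{lemma}\label{lem:easy}
If $L$ has a $(k+1)$-edge connector, then every non-constant monotone $h$ is encoded by an expressible function $f_h$. One polynomial-time algorithm, given an oracle for $h$, computes $f_h$.
\end{lemma}
\begin{proof}
Let $S_1,\ldots,S_M$ be all the winning sets, in the lexicographic order of their characteristic vectors. They are nonempty, and $M\ge1$. Write $z|_S$ for the subsequence of $z$ at the positions in $S$, and put
\[
t_S=F^2_{|S|}(w;z|_S),\qquad f_h(w;z)=F^1_M(w;t_{S_1},\ldots,t_{S_M}).
\]
On $x^W$ with $W$ winning, $t_W=\alpha$ by (a), so $f_h=\alpha$ by (b). On $y^W$ with $W$ losing, every winning set has an element outside $W$. Hence all $t_S$ equal $\alpha$ by (b), and $f_h=\alpha$ by (a). On $z^j$ we use (a) twice. Thus $f_h$ encodes $h$.

By (c), to compute $f_h(w;z)$ it suffices to find, for each $e\in A$, the lexicographically first winning $S$ with $t_S=e$, if there is one. Sorting these sets gives $\first(t_{S_1},\ldots,t_{S_M})$. We find each set bit by bit. So it is enough to decide, given $i$ and $S_0\subseteq[i]$, whether some winning $S$ satisfies $S\cap[i]=S_0$ and $t_S=e$.

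Enumerate the $O(n^{|A|})$ nonempty sets $T$ of positions holding pairwise distinct values of $z$. Let
\[
T^+=\{l\in[n]: z_l=z_{l'}\text{ for some }l'\in T\text{ with }l'\le l\}.
\]
The first occurrences of values within $S$ are at the positions in $T$ if and only if $T\subseteq S\subseteq T^+$. By (c), all such $S$ have the same value $t_S$, which we read from the table. Keep the sets $T$ for which this value is $e$, and put $S^*=S_0\cup(T^+\setminus[i])$.

If $T\subseteq S^*\subseteq T^+$ fails, no set between $T$ and $T^+$ meets $[i]$ in $S_0$. Otherwise $S^*$ is the largest such set. As $h$ is monotone, one of them is winning if and only if $S^*$ is, and one oracle call decides this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:circuits}, item 2]
Let $k+1$ be least such that $L$ has a $(k+1)$-edge connector. Since there is no Mal'tsev connector, $k\ge2$ and $L$ has no $k$-edge connector. Take for $h$ the property in (K5), with $n=m^2$. Then $f_h$ is computable in polynomial time by Lemma~\ref{lem:easy}, and $\size_L(f_h)=\Omega(2^{m^\varepsilon})$ by Lemma~\ref{lem:extraction}.
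\end{proof}

\begin{example}
Three logics illustrate the scope of the theorem.
\begin{enumerate}
\item Every finite Heyting algebra has the Mal'tsev connector $((x\to y)\to z)\wedge((z\to y)\to x)$, so item 1 applies. One cannot simply decode the inputs into bits here. In the three-element chain $0<\frac12<1$, no $\{0,1\}$-valued formula distinguishes $\frac12$ from $1$.
\item On the same chain, take $\min$, $\max$, the constants, and all unary maps into $\{0,\frac12\}$. No partial order other than equality is preserved, since any two distinct values can be sent to $0,\frac12$ in either order. But the invariant $|x-y|\le\frac12$ violates (\ref{eq:rect}), so item 2 applies. The gap therefore also occurs in logics that are not monotone for any ordering.
\item Some hypothesis on $L$ is needed. With two-valued implication alone, the expressible functions are those with $f\ge x_i$ for some $i$, and none is Mal'tsev. Yet we can simulate any Boolean circuit for $f$ using $x_i$ in place of $0$, obtain an output $g$, and return $(g\to x_i)\to x_i$. The overhead is constant.\hfill$\Box$
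\end{enumerate}
\end{example}

\section{Lattice Logics and Databases}\label{sec:db}
Throughout this section, $L$ is a lattice logic.

\subsection{Query Syntax and Semantics}
A {\em schema} is a finite set of stored predicates, possibly of arity $0$. An {\em instance} $D$ over a nonempty domain gives a value $D(\varphi)\in A$ to each fact $\varphi$. An {\em ordered instance} is one whose domain is some $[m]$. We consider closed queries, that is, maps from instances to $A$.

\begin{definition}
A query $Q$ is {\em compatible} with $L$ on a class of instances if, for all $D,D'$ in the class with the same domain, $(Q(D),Q(D'))$ lies in the invariant generated by the pairs $(D(\varphi),D'(\varphi))$.
\end{definition}
By (K2), compatibility on finite instances says exactly that, on each domain, $Q$ is the truth table of a ground formula of $L$. The query $Storable$ is an example. For the two-element lattice, compatibility is monotonicity.

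We view an instance as a classical structure, with a predicate $P_e$ for the $P$-facts of value $e$. A query is {\em first-order} if each condition $Q(D)=e$ is defined by a classical sentence with equality over these predicates. We compare this with two languages that reach the data only through the connectors.

\begin{definition}
{\em $L$-formulas} are built from stored atoms and the atoms $x=y$ and $x\ne y$, which have values $0$ and $1$, using the connectors and the quantifiers $\exists$ and $\forall$. The quantifiers denote join and meet over the domain. An {\em $L$-sentence} has no free variables.

An {\em $L$-program} is a finite set of rules $H(\bar x)\leftarrow\gamma_1\wedge\dots\wedge\gamma_r$, where $H$ is a derived predicate and each $\gamma_i$ is one of the following:
\begin{itemize}
\item a derived atom;
\item a quantifier-free $L$-formula over stored atoms and equalities;
\item a possibly negated successor, minimum or maximum atom, with value $0$ or $1$.
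\end{itemize}
On an ordered instance, the consequence operator gives each derived fact the join of the bodies of its instantiated rules. The program returns the value of a nullary goal predicate in the least fixed point of this operator with respect to $\le$.
\end{definition}

Every $L$-sentence defines a first-order compatible query, by induction on formulas. Here we use that a join or meet of pairs in the finite lattice $A^2$ is a finite one. On domain $[m]$, an $L$-program has polynomially many derived facts, each of which increases fewer than $|A|$ times. So it unfolds into an $L$-circuit of polynomial size, and it defines a polynomial-time compatible query. The next two theorems say when the converses hold.

\begin{theorem}\label{th:queries}
For a lattice logic $L$, the following are equivalent.
\begin{enumerate}
\item $L$ has a Mal'tsev connector.
\item Over every schema, every first-order query that is compatible with $L$ on finite instances is defined on finite instances by an $L$-sentence.
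\item Over every schema, every polynomial-time query on ordered instances that is compatible with $L$ is defined by an $L$-program.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:infinite}
For every lattice logic $L$, every first-order query that is compatible with $L$ on all instances, finite or infinite, is defined by an $L$-sentence.
\end{theorem}

\subsection{From Separators to Queries}
For each stored predicate $P$ and each $R$-test $(I,J)$, introduce a {\em test predicate} $P^{I,J}$ of the same arity. The left and right readings of an instance interpret these predicates as in Definition~\ref{def:separator}.

A {\em first-order separator} for $(Q,u,v,R)$ is a classical sentence over the test predicates, with negation applied only to equalities. It must be true under the left reading whenever $Q(D)=u$, and false under the right reading whenever $Q(D)=v$. A {\em Datalog separator} is a program with the same property on ordered instances, with negation applied only to equalities and to successor, minimum and maximum atoms.

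\begin{lemma}\label{lem:querysynthesis}
Suppose that, on some class of instances, $(Q,u,v,R)$ has a first-order separator for every binary invariant $R$ and every $(u,v)\notin R$. Then an $L$-sentence defines $Q$ on that class. The same holds on ordered instances for Datalog separators and $L$-programs.
\end{lemma}
\begin{proof}
Fix $u,v\in A$. A record $\sigma$ is now a list of triples $(P(\bar y),p,q)$, and $R_\sigma$ is again generated by its pairs $(p,q)$. By downward induction on $|R_\sigma|$ we build an $L$-formula $\theta_\sigma$, in the variables of $\sigma$, such that for every instance $D$ and every assignment:
\begin{itemize}
\item[(i)] if $Q(D)=u$ and every listed atom has its listed value $p$, then $\theta_\sigma\ge u$;
\item[(ii)] if $Q(D)=v$ and every listed atom has its listed value $q$, then $\theta_\sigma\le v$.
\end{itemize}
If $(u,v)\in R_\sigma$, apply a formula witnessing this to the listed atoms. Otherwise take a separator for $(Q,u,v,R_\sigma)$, with variables disjoint from those of $\sigma$. Interpret its connectives and quantifiers in the lattice, and replace each atom $P^{I,J}(\bar y)$ by
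\begin{equation}\label{eq:replace}
\bigvee_{p\in I}\ \bigwedge_{q\in J}\theta_{\sigma,(P(\bar y),p,q)}.
\end{equation}
Under the hypothesis of (i), a test atom that is true under the left reading is replaced by a formula of value at least $u$. This property passes through $\wedge,\vee,\exists,\forall$, which proves (i). Under the hypothesis of (ii), a test atom that is false under the right reading has $D(P(\bar y))\in J$. So every disjunct of (\ref{eq:replace}) is at most $v$. This property also passes through $\wedge,\vee,\exists,\forall$, which proves (ii).

Let $\theta^{u,v}$ be the sentence for the empty record, and put $\theta=\bigvee_u\bigwedge_v\theta^{u,v}$. Suppose that $Q(D)=e$. The disjunct with $u=e$ is at least $e$ by (i). Every disjunct is at most $e$, by (ii) applied to its conjunct with $v=e$. So $\theta$ has value $e$.

For programs, each $\theta_\sigma$ is a derived predicate. We use a fresh copy of the Datalog separator, and give all its derived and test predicates the variables of $\sigma$ as extra arguments. The test predicates are defined by (\ref{eq:replace}), with one rule for each $p\in I$. They depend only on longer records, so their values may be regarded as given when this copy is evaluated.

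Property (i) follows by induction on classical derivations. For (ii), fix the extra arguments. Give value $1$ to the facts that the separator derives under the right reading, and value $v$ to its other derived facts. Every instantiated rule with an underivable head has a classically false body atom, whose value is at most $v$. So this valuation is a pre-fixed point, and it bounds the least fixed point from above. This gives (ii). Finally, $\theta$ is defined by one rule for each $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
Let $(u,v)\notin R$. Let $\Phi$ say that the predicates $P_e$ describe an instance $D$ with $Q(D)=u$, and that each test predicate contains its left reading on $D$. Let $\Psi$ say that fresh predicates $P'_e$ describe an instance $D'$ with $Q(D')=v$, and that each test predicate is contained in its right reading on $D'$.

These sentences have no common model. In such a model, compatibility would give a fact whose values $(p,q)$ in $D$ and $D'$ lie outside $R$. At that fact the test $(\{p\},\{q\})$ would hold by $\Phi$ and fail by $\Psi$.

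So $\Phi$ entails $\neg\Psi$. The only shared predicates are the test predicates, which occur only positively in both. By (K7) there is an interpolant that is positive in them, and its negation normal form is a first-order separator. Lemma~\ref{lem:querysynthesis} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:queries}, $1\Rightarrow2$ and $1\Rightarrow3$]
We repeat the proof of Lemma~\ref{lem:separator}, with facts in place of positions. Compatibility says that $Q$ preserves $R$.

The condition $(u,Q(D))\in R$ is defined by a classical sentence in the first case, and by a program as in (K8) in the second. In the sentence, push negations to the atoms. In both cases, replace $\neg P_e$ by the disjunction of the $P_{e'}$ with $e'\ne e$. Then replace $P_{e_j}$ by $P^{I_j,J^*\setminus J_j}$, and the remaining $P_e$ by false. This gives the part $C$ of (\ref{eq:sep}).

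The disjunction and the conjunction over all facts in (\ref{eq:sep}) are first-order. They are also definable in Datalog, the conjunction by scanning all tuples along the successor relation. So the required separators exist, and Lemma~\ref{lem:querysynthesis} applies.
\end{proof}

\subsection{Queries That Cannot Be Defined}
\begin{proof}[Proof of Theorem~\ref{th:queries}, $3\Rightarrow1$ and $2\Rightarrow1$]
Assume that $L$ has no Mal'tsev connector. Take a schema with a binary predicate $E$ and nullary predicates $C_1,C_2$. Let $h$ be a monotone property of binary relations on finite domains. Call a relation {\em blocking} if it meets every winning relation, that is, if its complement is losing. On each domain define
\[
H=\bigvee_{S\text{ winning}}\ \bigwedge_{\bar d\in S}E(\bar d),\qquad
H^*=\bigvee_{S\text{ blocking}}\ \bigwedge_{\bar d\in S}E(\bar d),\qquad
Q_h=(C_2\wedge H)\vee(C_1\wedge H^*).
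\]
The query $Q_h$ is compatible with $L$, as it is given by ground formulas. Moreover, $H$ is the join of those $e\in A$ for which $\{\bar d:E(\bar d)\ge e\}$ is winning. Indeed, each meet occurring in $H$ is such an $e$, and each such $e$ lies below one of these meets. The same holds for $H^*$ with blocking sets. So $Q_h$ is first-order if $h$ is, and polynomial-time if $h$ is.

Take $k=2$, with $C_1,C_2$ as the inputs $w_1,w_2$ and with $w_0$ unused. Then $Q_h$ encodes $h$:
\begin{itemize}
\item on $x^W$ with $W$ winning, $C_2=\alpha$ and $H^*\le\alpha\le H$, so $Q_h=\alpha$;
\item on $y^W$ with $W$ losing, $C_1=\alpha$ and $H\le\alpha\le H^*$, so $Q_h=\alpha$.
\end{itemize}

{\em Programs.} Take $h$ from (K5). By Lemma~\ref{lem:extraction}, $Q_h$ needs $L$-circuits of size $\Omega(2^{m^\varepsilon})$. So no $L$-program defines it.

\smallskip
{\em Sentences.} Take $h$ from (K6), and suppose that an $L$-sentence defines $Q_h$ on finite instances. Let $B$, $\alpha$, $\beta$ and $R\subseteq B^2$ be as in the proof of Lemma~\ref{lem:extraction}. For every $L$-formula $\theta$ and every $(p,q)\notin R$, we build a classical formula $\theta_{p,q}$ that is positive in $E$. For all finite graphs $W$ and all assignments, it will satisfy
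\[
\theta(x^W)=p\ \Longrightarrow\ W\models\theta_{p,q},\qquad
\theta(y^W)=q\ \Longrightarrow\ W\not\models\theta_{p,q}.
\]
We use induction on quantifier depth, and then on length.

Stored atoms are treated like the inputs in Lemma~\ref{lem:extraction}, and connectors by (\ref{eq:gate}). For the atom $x=y$, recall that $(0,0)$ and $(1,1)$ are in $R$. We take $x=y$ for the pair $(1,0)$ and $x\ne y$ for the pair $(0,1)$. In all other cases $p$ or $q$ is never attained, and a constant suffices. The atom $x\ne y$ is symmetric.

Let $\theta=\exists y\,\eta(y)$ and $r=|B|$. The formula
\[
\eta'=\eta(y_1)\vee\dots\vee\eta(y_r)\vee\eta(y'_1)\vee\dots\vee\eta(y'_r)
\]
has smaller quantifier depth, and we put $\theta_{p,q}=\exists\bar y\,\forall\bar y'\,\eta'_{p,q}$. If $\theta(x^W)=p$, choose $\bar y$ so that it realizes all values of $\eta$ on $x^W$. Then $\eta'(x^W)=p$ for every $\bar y'$, so $\theta_{p,q}$ holds. If $\theta(y^W)=q$, choose $\bar y'$ so that it realizes all values of $\eta$ on $y^W$. Then $\eta'(y^W)=q$ for every $\bar y$, so $\theta_{p,q}$ fails. For $\theta=\forall y\,\eta(y)$, use $\wedge$ instead of $\vee$ in $\eta'$.

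Apply this to the sentence defining $Q_h$ and the pair $(\alpha,\alpha)$. We obtain a definition of $h$ that is positive in $E$, contrary to (K6).
\end{proof}

\subsection{The Four-Valued Connectors}
Let $L_0$ be Belnap's logic with connectors $\neg,\wedge,\vee,\vt,\vf$. The other connectors below have the truth tables given in \cite{LS}. In particular, $\oplus$ and $\otimes$ are join and meet in the knowledge ordering, which has bottom $\vn$ and top $\vb$. The connectors $\mathbf T,\mathbf B,\mathbf N,\mathbf F$ return $\vt$ on $\vt,\vb,\vn,\vf$ respectively, and $\vf$ elsewhere.

\begin{proposition}\label{prop:four}
Adding to $L_0$ any one of $\mathbf T$, $\mathbf F$, $\circ$, $\sim$, $\not\sim$, $\to$, $\hookrightarrow$, $\stackrel{*}{\to}$, $\stackrel{*}{\hookrightarrow}$, or adding both $\mathbf B$ and $\oplus$, gives a Mal'tsev connector. Adding only $\oplus$ and $\otimes$, only $\mathbf B$, or only $\mathbf N$ does not.
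\end{proposition}
\begin{proof}
Suppose that $\mathbf T$ is available, and hence $\mathbf Fx=\mathbf T\neg x$. The formula
\[
d(x,y)=\bigl(\mathbf T(x\vee y)\wedge\neg\mathbf T(x\wedge y)\bigr)\vee\bigl(\mathbf F(x\wedge y)\wedge\neg\mathbf F(x\vee y)\bigr)
\]
has value $\vt$ if $x\ne y$ and $\vf$ otherwise. So $(d(x,y)\wedge x)\vee(\neg d(x,y)\wedge z)$ is a Mal'tsev connector. Each addition in the first list defines $\mathbf T$, since the truth tables give
\begin{gather*}
\mathbf Tx=\mathbf F\neg x=\neg{\circ}x\wedge{\circ}\neg x=x\wedge{\sim}\neg x=(\vt\stackrel{*}{\hookrightarrow}x)=\mathbf B(x\oplus\vf)\wedge\neg\mathbf Bx,\\
{\circ}x=(x\to\vf)=\bigl(x\stackrel{*}{\to}(x\stackrel{*}{\to}\vf)\bigr),\qquad
{\sim}x=(x\hookrightarrow\vf)=\neg{\not\sim}\neg{\not\sim}x.
\end{gather*}
Conversely, a Mal'tsev connector preserves no partial order with two elements $p<q$, as this would give $q=m(q,p,p)\le m(q,q,p)=p$. The connectors of $L_0$, together with $\oplus$ and $\otimes$, preserve the knowledge ordering. The set $\{\vt,\vn,\vf\}$ is closed under $L_0$ and $\mathbf B$, and $\mathbf B$ is constant on it. So the knowledge ordering on this set is preserved. The same holds for $\mathbf N$ and $\{\vt,\vb,\vf\}$.
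\end{proof}

In the running example, FDE implication therefore gives polynomial-size circuits for $Storable$, and a single program for it on ordered instances. By Theorem~\ref{th:circuits}, no finite set of further connectors or truth values can then shorten the circuits of any function expressible in that logic by more than a polynomial factor.

\section{Related Work}\label{sec:related}
{\bf Many-Valued Logics and Databases.}
The expressive power of four-valued connectors is studied in \cite{AA,LS,Prenosil}. These works ask which functions are expressible, whereas we ask at what cost and how uniformly. Programs over bilattices are due to Fitting \cite{Fitting}, and the expressive power of the four-valued language 4QL is studied in \cite{MS}. Our $L$-programs take least fixed points in a lattice ordering, and do not use the particular consequence operator of \cite{LS}. The lower bound in Theorem~\ref{th:queries} does not depend on this choice: it applies to every language whose programs unfold into polynomial-size $L$-circuits. Monotone circuit bounds were applied to Datalog in \cite{ACY}.

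\smallskip\noindent{\bf Circuit Complexity.}
Item 2 of Theorem~\ref{th:circuits} was known for the two-element lattice \cite{Tardos} and for Kleene's three-valued logic, where it is the exponential cost of removing hazards \cite{IKLLMS}. Kawa{\l}ek and Krzaczkowski \cite{KK} study the languages recognized by circuits over finite algebras, where one may choose an encoding of the letters and an accepting set. In that sense Belnap's logic already recognizes all of P/poly. Our circuits must return the exact value on every many-valued input, and the dividing line is different.

Lemma~\ref{lem:extraction} is a rectangle argument in the style of Karchmer and Wigderson \cite{KW} and Razborov \cite{Raz95}. A game of this kind for Kleene's logic appears in \cite{IKS}. Kozachinskiy and Podolskii \cite{KP} turn communication protocols into Boolean majority and threshold circuits, which is the closest precedent we know for Lemma~\ref{lem:synthesis}. The last step of that lemma is the interpolation argument of Baker and Pixley \cite{BP}. Functions determined by the order of first occurrence, as in Lemma~\ref{lem:folds}, were studied by Lehtonen \cite{Lehtonen}.

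\smallskip\noindent{\bf Preservation Theorems.}
For the two-element lattice, Theorem~\ref{th:infinite} is Lyndon's theorem that monotone sentences have positive equivalents \cite{Lyndon}. Langholm \cite{Langholm} proved results of this kind for partial logic. Ajtai and Gurevich \cite{AG} showed that Lyndon's theorem fails in the finite, and simpler counterexamples are given in \cite{Stolboushkin,Kuperberg}. We know of no earlier characterization of the lattice logics for which the theorem survives on finite structures.

\section{Conclusion}\label{sec:conclusion}
For a finite lattice logic, one decidable condition governs the size of circuits, the preservation theorem on finite databases, and the completeness of recursive programs on ordered databases. With a Mal'tsev connector, whatever is expressible and easy is also easy to express, in each of these three senses. Without one, all three statements fail. Over Belnap's connectors and the constants $\vt$ and $\vf$, FDE implication supplies such a connector, and the integration connectors $\oplus$ and $\otimes$ do not.

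Three questions are left open. We have not classified the logics without an edge connector, nor those with a Mal'tsev connector but no near-unanimity connector, such as finite groups. We have compared each logic with Boolean circuits, but have not compared two logics that both lack a Mal'tsev connector. Finally, we do not know whether the exponent in Theorem~\ref{th:circuits} has to grow with the number of truth values.

\end{document}
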